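# Discrete Convexity of Substitutes and Complements in Network Flows: A Short Proof by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota–Shioura (2005) proved that the value of a maximum weight circulation, and more generally of its analogue for a totally unimodular matrix, is M$^\natural$- or L$^\natural$-convex in the weights, and M$^\natural$- or L$^\natural$-concave in the capacities, of a set of substitutes or of complements. We give a short proof that treats real and integer parameters together. Substitutes and complements trade places in the orthogonal subspace, so one statement about separable convex minimization covers both weights and capacities. The proof also gives the extension to separable concave objectives. For integer capacities, the M$^\natural$-concavity in that extension is proved for integer flows or integer breakpoints, and an example shows that it can fail otherwise.

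**Keywords:** network flow, discrete convexity, total unimodularity, duality

## 1 Introduction

This paper concerns the dependence of the optimal value of a network flow problem on its weights and capacities. Gale–Politof [2] found that this dependence is submodular on "parallel" arcs and supermodular on "series" arcs. Murota–Shioura [10] strengthened these properties to M$^\natural$- and L$^\natural$-convexity or concavity, giving one argument for each combination of weight or capacity with "parallel" or "series". Our aim is to replace the four arguments by two short applications of a single inequality, and to dispense with the analysis of circuits on which the two "series" arguments rest.

### 1.1 Substitutes and Complements in Network Flows

Let $N$ be the vertex-arc incidence matrix of a directed graph $(V,A)$. For weights $w\in\mathbf R^A$ and upper and lower capacities $c,d\in\mathbf R^A$, put

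$$F(w,c,d)=\max\{w^{\mathrm T}\xi \mid N\xi=\mathbf 0,\ d\le \xi\le c\}, \tag{1.1}$$

where $\max\emptyset=-\infty$. An arc set is *"parallel"* if no simple cycle of the underlying graph traverses two of its arcs in the same direction. It is *"series"* if no simple cycle traverses two of its arcs in opposite directions.

Throughout, $\mathbf K$ stands for either $\mathbf R$ or $\mathbf Z$, and $x_X$ is the restriction of a vector $x$ to $X\subseteq A$. When we assert convexity or concavity "in $x_X$", all other parameters are fixed. We then assume that the problem is feasible for some value of $x_X$, since the definitions (Section 2) require a nonempty effective domain.

**Theorem 1.1** (Murota–Shioura [10, Theorems 1.3 and 1.4]). *For a "parallel" set $P$ and a "series" set $S$, the function $F$ with parameters in $\mathbf K^A$ is*

(i) *L$^\natural$-convex in $w_P$ and M$^\natural$-convex in $w_S$;*

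(ii) *M$^\natural$-concave in $c_P$ and in $d_P$, and L$^\natural$-concave in $c_S$ and in $d_S$.*

See [3, 4, 11] for other developments of the Gale–Politof theorem, and [16] for a recent study in network interdiction.

### 1.2 Extension to Linear and Separable Concave Programs

A *circuit* of a linear subspace $U\subseteq\mathbf R^A$ is a nonzero vector of $U$ with inclusion-wise minimal support. We call $X\subseteq A$ a set of *substitutes* for $U$ if $\pi(a)\pi(b)\le0$ for all circuits $\pi$ and all distinct $a,b\in X$. We call it a set of *complements* if all these products are nonnegative. For the kernel of an incidence matrix, the circuits are the multiples of the signed simple cycles, so we recover "parallel" and "series" sets. As incidence matrices are totally unimodular, the next theorem includes Theorem 1.1.

**Theorem 1.2** ([10, Theorems 1.6 and 1.7]). *Statements* (i) *and* (ii) *of Theorem 1.1 hold whenever $N$ is totally unimodular, $P$ is a set of substitutes for $\ker N$, and $S$ is a set of complements for $\ker N$.*

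For concave functions $f_a:\mathbf R\to\mathbf R$ $(a\in A)$, define

$$G_{\mathbf K}(c,d)=\max\Big\{\sum_{a\in A}f_a(\xi(a)) \;\Big|\; \xi\in\mathbf K^A,\ N\xi=\mathbf 0,\ d\le\xi\le c\Big\}\qquad(c,d\in\mathbf K^A). \tag{1.2}$$

**Theorem 1.3** (cf. [10, Theorems 1.8 and 1.9]). *Let $N$, $P$ and $S$ be as in Theorem 1.2.*

(i) *$G_{\mathbf K}$ is M$^\natural$-concave in $c_P$ and in $d_P$, and L$^\natural$-concave in $c_S$ and in $d_S$.*

(ii) *The restriction of $G_{\mathbf R}$ to integer parameters is L$^\natural$-concave in $c_S$ and in $d_S$. If every $f_a$ is affine between consecutive integers, this restriction equals $G_{\mathbf Z}$, and so is also M$^\natural$-concave in $c_P$ and in $d_P$.*

These statements differ from those of [10] at one point. Read literally, Theorem 1.9 of [10] asserts the M$^\natural$-concavity in (ii) for arbitrary concave $f_a$. That assertion is false, as shown in Section 3.6. It becomes true when the flows are required to be integral, and it is then part (i) with $\mathbf K=\mathbf Z$.

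### 1.3 A Common Form for Weights and Capacities

A subspace $U$ is *regular* if each of its circuits is a multiple of a $\{0,\pm1\}$-vector. Write $U_{\mathbf K}=U\cap\mathbf K^A$. Given convex functions $g_a,h_a:\mathbf R\to\mathbf R\cup\{+\infty\}$ $(a\in A)$, consider

$$\Phi(u)=\min_{\xi\in U_{\mathbf K}}\ \sum_{a\in A}\big[g_a(\xi(a))+h_a(u(a)-\xi(a))\big]\qquad(u\in\mathbf K^A). \tag{1.3}$$

**Theorem 1.4.** *Suppose that $U$ is regular and that the minimum in* (1.3)*, possibly $+\infty$, is attained for every $u$.*

(i) *If $P$ is a set of substitutes for $U$, then $\Phi$ has the exchange property* (M) *of Section 2 in $u_P$.*

(ii) *If $S$ is a set of complements for $U$, then $\Phi$ has the translation submodularity* (L) *of Section 2 in $u_S$.*

Taking $U=\ker N$ gives the results on capacities. Taking $U=(\ker N)^\perp$ gives those on weights, with the roles of $P$ and $S$ reversed.

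The only earlier proofs known to us are that of [10] and its network version in [7, Section 2.3]. We simplify them in two main ways.

- M$^\natural$-convexity in $w_S$ is obtained in [10] by selecting extremal optimal solutions and perturbing the weights (Propositions 3.2 and 3.5–3.7 there). Here it is the same statement as M$^\natural$-concavity in $c_P$, whose proof uses a single circuit.
- Both "series" arguments of [10] require merging circuits and constructing a nested decomposition (Propositions 3.3 and 3.4 there). Here an arbitrary conformal decomposition suffices.

The only additional tools are linear programming duality and the Hoffman–Kruskal theorem. No conjugacy or preservation theorem of discrete convex analysis is used.

Several ingredients come from earlier work. Moving two optimal flows toward each other along conformal circuits is the method of [2, 4, 10], and Section 3.2 adapts [10, Section 3.3]. The lattice operation in our Proposition 3.2 is the one in [10, Proposition 3.2]; a related condition on positive parts appears in [1]. Proposition 3.1 is a form of the classical orthogonality of circuits and cocircuits [6, 12, 15]. The duality of flows and tensions is a basic example of M/L conjugacy in [7, Section 2.2]. Our treatment of the terms $h_a$ reflects the known fact that convolution with a separable convex function preserves M$^\natural$- and L$^\natural$-convexity [7].

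## 2 Definitions of M$^\natural$-convex and L$^\natural$-convex Functions

Let $X$ be a finite set. We write $\chi_a$ for the unit vector of $a\in X$, put $\chi_0=\mathbf 0$ for an extra symbol $0$, and denote the all-one vector by $\mathbf 1$. Componentwise maximum and minimum are denoted by $\vee$ and $\wedge$, and $x^+=x\vee\mathbf 0$.

For $\Phi:\mathbf K^X\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}\Phi$ be the set on which $\Phi$ is finite. Both kinds of discrete convexity ask for the inequality

$$\Phi(u-\tau)+\Phi(v+\tau)\le\Phi(u)+\Phi(v) \tag{2.1}$$

for certain vectors $\tau$.

**(M)** For all $u,v\in\operatorname{dom}\Phi$ and all $a$ with $u(a)>v(a)$, there are $b\in\{e\mid u(e)<v(e)\}\cup\{0\}$ and a positive $\alpha_0\in\mathbf K$ such that (2.1) holds for $\tau=\alpha(\chi_a-\chi_b)$ whenever $\alpha\in\mathbf K$ and $0\le\alpha\le\alpha_0$.

**(L)** For all $u,v\in\operatorname{dom}\Phi$ and all nonnegative $\alpha\in\mathbf K$, (2.1) holds for $\tau=(u-v-\alpha\mathbf 1)^+$.

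Suppose that $\operatorname{dom}\Phi\ne\emptyset$ and, if $\mathbf K=\mathbf R$, that $\Phi$ is closed and convex. Then $\Phi$ is *M$^\natural$-convex* if it satisfies (M), and *L$^\natural$-convex* if it satisfies (L). The negatives of such functions are called *M$^\natural$-concave* and *L$^\natural$-concave*, respectively.

These are the notions used in [10]. Property (M) is the form of M$^\natural$-convexity verified there. Its equivalence with the definition through M-convex functions is [8, Theorem 4.2] for $\mathbf Z$, where one may take $\alpha_0=1$, and [9, Theorem 2.3] for $\mathbf R$.

Property (L) restates the submodularity of $(p,p_0)\mapsto\Phi(p-p_0\mathbf 1)$. Indeed, for two points $(p,p_0)$ and $(q,q_0)$ with $p_0\le q_0$, put $u=p-p_0\mathbf 1$, $v=q-q_0\mathbf 1$ and $\alpha=q_0-p_0$. Then $u-\tau=(p\wedge q)-p_0\mathbf 1$ and $v+\tau=(p\vee q)-q_0\mathbf 1$.

## 3 Proofs

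We prove Theorem 1.4 in Sections 3.1–3.3 and deduce Theorems 1.2 and 1.3 in Sections 3.4 and 3.5.

Write $x\sqsubseteq y$ if, for every $a$, the number $x(a)$ lies in the closed interval with endpoints $0$ and $y(a)$. Besides linear programming duality, we use two standard facts.

*Conformal decomposition* [12, 13, 15]. If $U$ is regular, every $\delta\in U_{\mathbf K}$ is a finite sum $\sum_i\beta_i\pi_i$, where each $\pi_i$ is a $\{0,\pm1\}$-valued circuit, $0<\beta_i\in\mathbf K$, and $\beta_i\pi_i\sqsubseteq\delta$. As there is no cancellation, lowering the coefficients to nonnegative values in $\mathbf K$ yields a vector $\sigma\in U_{\mathbf K}$ with $\sigma\sqsubseteq\delta$.

*Total unimodularity* [5, 14, 15]. The kernel of a totally unimodular matrix is regular. A linear program with a totally unimodular matrix, integer right-hand sides, and integer or infinite bounds has an integer optimal solution if it has an optimal solution (Hoffman–Kruskal).

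### 3.1 Basic Properties of Substitutes and Complements

Let $U$ be a regular subspace of $\mathbf R^A$.

**Proposition 3.1.** *The subspace $U^\perp$ is regular. Sets of substitutes for $U$ are sets of complements for $U^\perp$, and sets of complements for $U$ are sets of substitutes for $U^\perp$.*

*Proof.* Let $y$ be a circuit of $U^\perp$ with support $D$, and let $a,b\in D$ be distinct. By minimality of $D$, every vector of $U^\perp$ supported in $D$ is a multiple of $y$. The projection of $U$ to $\mathbf R^D$ is therefore the whole hyperplane orthogonal to $y_D$. Hence some $\xi\in U$ has $\xi(a)=1$ and vanishes on $D\setminus\{a,b\}$. A conformal decomposition of $\xi$ over $\mathbf R$ contains a $\{0,\pm1\}$-valued circuit $\pi$ with the same two properties. From $y^{\mathrm T}\pi=0$ we obtain

$$y(a)/y(b)=-\pi(a)\pi(b).$$

Thus $|y(a)|=|y(b)|$, and $y(a)y(b)$ and $\pi(a)\pi(b)$ have opposite signs. $\square$

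**Proposition 3.2.** *Let $S$ be a set of complements for $U$, let $\delta\in U_{\mathbf K}$, and let $0\le\alpha\in\mathbf K$. Then some $\sigma\in U_{\mathbf K}$ satisfies $\sigma\sqsubseteq\delta$ and $\sigma_S=(\delta_S-\alpha\mathbf 1)^+$.*

*Proof.* We may assume $S\neq\emptyset$. For $x\in U_{\mathbf K}$, fix a conformal decomposition and let $x^\uparrow$ be the sum of its terms that have a positive entry in $S$. Since $S$ is a set of complements, the circuits in these terms are $\{0,1\}$-valued on $S$. Hence $x^\uparrow\sqsubseteq x$, and $x^\uparrow$ agrees with $x^+$ on $S$.

The set $B=\{\sigma_S\mid\sigma\in U_{\mathbf K},\ \sigma\sqsubseteq\delta\}$ is closed under $\wedge$. Indeed, $\sigma-(\sigma-\sigma')^\uparrow$ lies componentwise between $\sigma$ and $\sigma'$, and it agrees with $\sigma\wedge\sigma'$ on $S$.

Fix $a\in S$. In the sum $\delta^\uparrow$, the coefficients of the circuits with $\pi_i(a)=1$ add up to $\delta(a)^+$. Lower them by a total of $\min\{\alpha,\delta(a)^+\}$, keeping them nonnegative and in $\mathbf K$. Every coordinate in $S$ stays nonnegative and drops by at most $\alpha$. We thus obtain a member of $B$ that is at least $(\delta_S-\alpha\mathbf 1)^+$, with equality at $a$. The componentwise minimum of these members over $a\in S$ is $(\delta_S-\alpha\mathbf 1)^+$, which therefore belongs to $B$. $\square$

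Now let $\Phi$ be as in Theorem 1.4. Given $u,v\in\operatorname{dom}\Phi$, choose any minimizers $\xi$ and $\eta$ in (1.3) for $u$ and $v$, respectively, and put

$$\Delta=u-v,\qquad\delta=\xi-\eta.$$

We keep this notation in Sections 3.2 and 3.3.

**Proposition 3.3.** *Inequality* (2.1) *holds for $\tau\in\mathbf K^A$ if some $\sigma\in U_{\mathbf K}$ satisfies*

$$\sigma\sqsubseteq\delta,\qquad\tau-\sigma\sqsubseteq\Delta-\delta. \tag{3.1}$$

*Proof.* Bound the left-hand side of (2.1) by using $\xi-\sigma$ for $u-\tau$ and $\eta+\sigma$ for $v+\tau$ in (1.3). A univariate convex function $\varphi$ satisfies

$$\varphi(s-r)+\varphi(t+r)\le\varphi(s)+\varphi(t)$$

whenever $r$ lies between $0$ and $s-t$. Apply this to $g_a$, with $s,t,r$ the $a$-th components of $\xi,\eta,\sigma$. Apply it also to $h_a$, with $s,t,r$ the $a$-th components of $u-\xi,\ v-\eta,\ \tau-\sigma$. Summing over $a$ gives (2.1). $\square$

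### 3.2 Proof of (M) in $u_P$

Suppose that $\Delta$ vanishes outside $P$ and that $\Delta(a)>0$. If $\delta(a)\le0$, take $b=0$ and $\alpha_0=\Delta(a)$. Then (3.1) holds with $\sigma=\mathbf 0$.

If $\delta(a)>0$, a conformal decomposition of $\delta$ has a term $\alpha_0\pi$ with $\pi(a)=1$. Since $P$ is a set of substitutes, $\pi$ has at most one further nonzero entry in $P$, and that entry is $-1$. If it exists and $\Delta$ is negative there, let $b$ be its index. Otherwise let $b=0$.

For $\alpha\in\mathbf K$ with $0\le\alpha\le\alpha_0$, put $\tau=\alpha(\chi_a-\chi_b)$ and $\sigma=\alpha\pi\sqsubseteq\delta$. The vector $\tau-\sigma$ vanishes except at the elements $e\notin\{a,b\}$ with $\pi(e)=\pm1$, where it equals $-\alpha\pi(e)$. For such $e$ we have $\pi(e)\Delta(e)\le0$: this follows from $\Delta(e)=0$ if $e\notin P$, and from the choice of $b$ if $e\in P$. Therefore

$$-\pi(e)\big(\Delta(e)-\delta(e)\big)\ \ge\ \pi(e)\delta(e)\ \ge\ \alpha_0\ \ge\ \alpha .$$

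This gives (3.1), and Theorem 1.4 (i) follows. $\square$

### 3.3 Proof of (L) in $u_S$

Suppose that $\Delta$ vanishes outside $S$, and let $0\le\alpha\in\mathbf K$. Put $\tau=(\Delta-\alpha\mathbf 1)^+$, which also vanishes outside $S$, and take $\sigma\sqsubseteq\delta$ from Proposition 3.2.

Outside $S$, the condition $\tau-\sigma\sqsubseteq\Delta-\delta$ reads $-\sigma\sqsubseteq-\delta$, which holds. For $e\in S$, the number

$$\tau(e)-\sigma(e)=(\Delta(e)-\alpha)^+-(\delta(e)-\alpha)^+$$

lies between $0$ and $\Delta(e)-\delta(e)$, because $t\mapsto(t-\alpha)^+$ is nondecreasing and $1$-Lipschitz. This gives (3.1), and Theorem 1.4 (ii) follows. $\square$

### 3.4 Proof of Discrete Concavity in the Capacities

We prove Theorem 1.3 and Theorem 1.2 (ii). Take $U=\ker N$. For an interval $J$, let $I_J$ be the function equal to $0$ on $J$ and to $+\infty$ elsewhere. In (1.3), the choices

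$$\begin{array}{lll}
g_a=-f_a+I_{[d(a),\infty)}, & h_a=I_{[0,\infty)} & \text{give}\quad \Phi(c)=-G_{\mathbf K}(c,d),\\[2pt]
g_a=-f_a+I_{(-\infty,c(a)]}, & h_a=I_{(-\infty,0]} & \text{give}\quad \Phi(d)=-G_{\mathbf K}(c,d).
\end{array}$$

The minima are attained, as the $f_a$ are continuous and the feasible set in (1.2) is compact. Theorem 1.4 now supplies (M) and (L).

The function $G_{\mathbf R}$ is concave, since the objective is concave and the constraints are linear in $(\xi,c,d)$. It is also upper semicontinuous: optimal solutions for a convergent sequence of parameters are bounded, and their limit points are feasible for the limiting parameters. This proves Theorem 1.3 (i).

Property (L) over $\mathbf R$ contains property (L) for the restriction to integer points, which gives the first assertion of Theorem 1.3 (ii). For the second, let $\xi$ be a real optimal solution for integer $c$ and $d$. The box $\lfloor\xi\rfloor\le\zeta\le\lceil\xi\rceil$ lies within the capacity bounds, and the objective is affine on it by assumption. By the Hoffman–Kruskal theorem the box contains an integer optimal solution, so $G_{\mathbf R}(c,d)=G_{\mathbf Z}(c,d)$.

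Theorem 1.2 (ii) is the case $f_a(t)=w(a)t$. $\square$

### 3.5 Proof of Discrete Convexity in the Weights

We prove Theorem 1.2 (i). Fix $c$ and $d$ for which (1.1) is feasible. Then $F$ is finite and convex in $w$, and hence closed. Put $h_a(t)=\max\{c(a)t,\,d(a)t\}$. Linear programming duality gives

$$\begin{aligned}
F(w,c,d)&=\min\{c^{\mathrm T}y-d^{\mathrm T}z\mid N^{\mathrm T}p+y-z=w,\ \ y,z\ge\mathbf 0\}\\
&=\min_{\xi\in(\ker N)^\perp}\ \sum_{a\in A}h_a(w(a)-\xi(a)).
\end{aligned}$$

For the second equality, put $\xi=N^{\mathrm T}p$ and note that $y=(w-\xi)^+$ and $z=(\xi-w)^+$ are optimal for given $p$, since $d\le c$. If $w$ is integral, the minimum is attained at an integral $\xi$, because the matrix $(N^{\mathrm T}\ \ I\ \ {-I})$ is totally unimodular.

Thus, for either choice of $\mathbf K$, the function $w\mapsto F(w,c,d)$ has the form (1.3) with $U=(\ker N)^\perp$ and $g_a=0$. By Proposition 3.1 this subspace is regular, $S$ is a set of substitutes for it, and $P$ is a set of complements for it. Theorem 1.4 shows that $F$ is M$^\natural$-convex in $w_S$ and L$^\natural$-convex in $w_P$. $\square$

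### 3.6 Real Flows with Integer Capacities

We finally show that the M$^\natural$-concavity in Theorem 1.3 (ii) can fail for general concave $f_a$. Take vertices $r,x,y,z$ and the seven arcs

$$a_1=(r,x),\quad a_2=(r,y),\quad a_3=(r,z),\quad (z,x),\quad(z,y),\quad(x,r),\quad(y,r).$$

The set $P=\{a_1,a_2,a_3\}$ is "parallel", since its arcs share a tail. Let $d=\mathbf 0$, and let $c=1$ outside $P$. Put $f_a(t)=\min\{2t,1\}$ on $(x,r)$ and $(y,r)$, and $f_a=0$ on the other arcs. Write $G(c_P)$ for $G_{\mathbf R}(c,d)$, so that $G\le2$.

For $u=(1,1,0)$ and $v=(0,0,1)$ we have $G(u)=G(v)=2$, where for $v$ the unit flow on $a_3$ is split equally at $z$. On the other hand, $G(1,0,0)=G(0,1,0)=1$. For $a=a_1$, the only choices in (M) are $b=0$ and $b=a_3$. With $\alpha=1$ they give

$$G(0,1,0)+G(1,0,1)\le3,\qquad G(0,1,1)+G(1,0,0)\le3,$$

whereas $G(u)+G(v)=4$. Hence the restriction of $G$ to $\mathbf Z^P$ is not M$^\natural$-concave. Replacing $\xi$ by $-\xi$ gives a corresponding example for $d_P$.
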